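\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amssymb}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lmm}{Lemma}

\begin{document}

\title[Pointwise H\"older Exponents of Gaussian Processes]{Sharp Bounds for the Pointwise H\"older Exponents of Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variance of the increments of a Gaussian process determines its uniform H\"older exponent, but a path may be smoother at exceptional times. We determine how much smoother. Let $X$ be a continuous centered Gaussian process on $[0,1]$, let $0<H<1$ and put $k=\lfloor 1/H\rfloor$. If $\|X_t-X_s\|_2\ge c|t-s|^H$, then almost surely no pointwise H\"older exponent exceeds $\max\{H+1/(k+1),\,2H/(2-kH)\}$. This improves Berman's bound $2H$ unless $1/H$ is an integer. If $\|X_t-X_s\|_2$ is comparable to $|t-s|^H$, the bound is $H+1/(k+1)$. Examples show that both bounds are optimal for every $H$. In particular, the two-sided estimate forces nowhere differentiability if and only if $H\le 1/2$.
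\end{abstract}

\keywords{Gaussian processes, pointwise H\"older exponent, quasi-helix, nowhere differentiability, Peano curve.}

\subjclass[2020]{60G15, 60G17, 28A80}

\maketitle

\section{Introduction}

Throughout, $X$ is a real centered Gaussian process on $[0,1]$ with continuous paths. Its canonical distance and its \emph{pointwise H\"older exponent} are
\begin{eqnarray*}
d_X(t,s) &:=& \E[(X_t-X_s)^2]^{1/2},\\
\alpha_X(t) &:=& \sup\big\{a\ge0:\ |X_s-X_t|=O(|s-t|^a)\mbox{ as } s\to t\big\}.
\end{eqnarray*}
No polynomial is subtracted, so $\alpha_X(t)>1$ implies $X'(t)=0$. We fix $H\in(0,1)$ and consider the lower bound
\begin{equation}\label{lower}
d_X(t,s)\ge c|t-s|^H,\qquad s,t\in[0,1],
\end{equation}
and the two-sided bound
\begin{equation}\label{helix}
c|t-s|^H\le d_X(t,s)\le C|t-s|^H,\qquad s,t\in[0,1].
\end{equation}
Following Kahane \cite{Kahane}, a process satisfying \eqref{helix} is called a \emph{quasi-helix} of index $H$. The letters $c,C$ denote positive constants that may change from line to line, and $\dim$ is the Hausdorff dimension.

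We first review what is known about the paths under such conditions.

Uniform regularity is characterized by Azmoodeh, Sottinen, Viitasaari and Yazigi \cite[Theorem 1]{ASVY}: \emph{The paths are H\"older continuous of all orders below $H$ exactly when $d_X(t,s)=O(|t-s|^{H-\epsilon})$ for each $\epsilon>0$.} Thus \eqref{lower} excludes H\"older continuity of order $h>H$ on every interval. It also excludes it, almost surely, at any fixed time. The question of this note is how far this necessity statement can be strengthened to hold at all times simultaneously.

The classical result in this direction comes from Berman's Fourier analysis of local times \cite{Berman1}: \emph{Under \eqref{lower}, almost surely $\alpha_X(t)\le 2H$ for all $t$.} The factor $2$ can be removed if one also assumes \emph{local nondeterminism}, which is an approximate independence of any number of increments \cite{Berman2,Xiao}: \emph{A locally nondeterministic quasi-helix has, almost surely, $\alpha_X(t)=H$ for all $t$.} A recent quantitative version is due to Hinz, T\"olle and Viitasaari \cite[Theorem 3.1]{HTV}.

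For general Gaussian processes exceptional times do occur. Ayache \cite{Ayache} found multifractional Brownian motions whose exponent increases at the zeros of an auxiliary process. Esser, Jaffard and Vedel \cite{EJV} studied uniformly H\"older wavelet series with independent Gaussian coefficients: \emph{For these series the exponent exceeds its almost sure value at a fixed time by at most one, and the exceptional times can have dimension one.} These works do not determine the possible gain under \eqref{lower} or \eqref{helix}.

\section{Main Theorems}

The optimal bounds depend on the integer
$$
k:=\lfloor 1/H\rfloor .
$$
Under the lower bound alone, the answer is
$$
\Psi(H):=\max\left\{H+\frac1{k+1},\ \frac{2H}{2-kH}\right\}.
$$

\begin{thm}\label{thm:lower}
Let $0<H<1$.
\begin{enumerate}
\item If $X$ satisfies \eqref{lower}, then almost surely $\alpha_X(t)\le\Psi(H)$ for all $t\in[0,1]$.
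\item For every $h\in(H,\Psi(H))$ there is a process $X$ with
$$
c|t-s|^H\le d_X(t,s)\le C|t-s|^{h/2}
$$
such that almost surely $\alpha_X(t)\ge h$ for some $t\in(0,1)$.
\end{enumerate}
\end{thm}

For quasi-helices only the first term of $\Psi$ remains, and we also obtain the largest possible dimension of the exceptional set.

\begin{thm}\label{thm:helix}
Let $0<H<1$.
\begin{enumerate}
\item If $X$ satisfies \eqref{helix}, then almost surely
$$
H\le\alpha_X(t)\le H+\frac1{k+1}\quad\mbox{for all } t\in[0,1],
$$
and, for all $h\in(H,H+\frac1{k+1}]$,
$$
\dim\{t:\alpha_X(t)\ge h\}\le 1-(k+1)(h-H).
$$
\item For every $h\in(H,H+\frac1{k+1}]$ there is a process $X$ satisfying \eqref{helix} such that almost surely $\{t\in(0,1):\alpha_X(t)=h\}$ is nonempty and has dimension $1-(k+1)(h-H)$.
\end{enumerate}
\end{thm}

Since $1/(k+1)<H\le 1/k$, we have $\Psi(H)\le 2H$, with equality only for $H=1/k$. So Berman's bound is optimal precisely when $1/H$ is an integer. Both terms of $\Psi$ are needed. For instance, on $(1/2,1)$ the second term is the larger one exactly when $H>(\sqrt{17}-1)/4$. The function $\Psi$ is continuous, whereas the bound of Theorem \ref{thm:helix} jumps at $H=1/2,1/3,\ldots$

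The reason for the integer $k$ is geometric. A quasi-helix, seen as a curve in $L^2(\Omega)$, spreads in at least $k+1$ directions on every interval. A small oscillation therefore requires $k+1$ independent Gaussian variables to be small. Under \eqref{lower} alone the curve may stay close to $k$-dimensional planes, but only near a thin set of times. These times give the second term of $\Psi$.

For the upper bounds we count intervals of small oscillation, as Dvoretzky, Erd\H{o}s and Kakutani \cite{DEK} did for Brownian motion. The treatment of the thin set is akin to the dimension estimate of Mattila and Vuorinen \cite{MV} for sets that are close to planes at all scales. In the examples the exponent increases where the coefficient of the leading term vanishes, which is also the mechanism in \cite{Ayache}. Here the coefficient is a vector, and we make it vanish by means of a space-filling curve.

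\subsection*{The Upper Bounds}

Multiplying $X$ by a constant, we assume in this part that $d_X(t,s)\ge|t-s|^H$. Let $I\subset[0,1]$ be a closed interval of length $r$, and put $\osc_IX=\max_IX-\min_IX$. The set $X(I)=\{X_t:t\in I\}$ is compact in $L^2(\Omega)$. Let $N(I,\delta)$ be the least number of closed $\delta$-balls of $L^2(\Omega)$ that cover it.

Let $t_0$ be the left endpoint of $I$ and let $L_0=\{0\}$. For $j=1,\ldots,k+1$ define successively
$$
\sigma_j=\max_{t\in I}\dist(X_t-X_{t_0},L_{j-1}),\qquad
L_j=L_{j-1}+\R\,(X_{t_j}-X_{t_0}),
$$
where $t_j$ attains the maximum. Then $\sigma_1\ge\cdots\ge\sigma_{k+1}$. We write $\beta(I)=\sigma_{k+1}$, so that $X(I)$ lies within distance $\beta(I)$ of the plane $X_{t_0}+L_k$.

\begin{lmm}\label{lmm:width}
The following estimates hold, with $C$ depending only on $H$.
\begin{enumerate}
\item $N(I,\delta)\ge r(2\delta)^{-1/H}$ for all $\delta>0$.
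\item $N(I,\delta')\le(5\delta/\delta')^kN(I,\delta)$ if $0<\delta'\le\delta$ and $\delta'\ge2\beta(I)$.
\item If $x>0$ and $b=\max\{x,\beta(I)\}$, then
$$
\P[\osc_IX\le x]\le C\,r^{-1}x^{k+1}b^{1/H-k-1}.
$$
\end{enumerate}
\end{lmm}

\begin{proof}
The times $t$ for which $X_t$ lies in a given $\delta$-ball form a set of diameter at most $(2\delta)^{1/H}$. This gives (i).

The orthogonal projection of a $\delta$-ball onto $X_{t_0}+L_k$ is covered by at most $(1+4\delta/\delta')^k$ balls of radius $\delta'/2$. The projection moves the points of $X(I)$ by at most $\delta'/2$, so doubling the radii gives (ii).

In the Gram--Schmidt basis of $L_k$, the projection of $X(I)-X_{t_0}$ lies in the box $\prod_{j\le k}[-\sigma_j,\sigma_j]$. Cover this box by balls of radius $b$ and double the radii. Together with (i) this yields
\begin{equation}\label{volume}
r(4b)^{-1/H}\le N(I,2b)\le C\prod_{j=1}^k\max\{1,\sigma_j/b\}.
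\end{equation}
Given $X_{t_i}-X_{t_0}$ for $i<j$, the variable $X_{t_j}-X_{t_0}$ is Gaussian with variance $\sigma_j^2$. Hence, with $x/0=\infty$,
$$
\P[\osc_IX\le x]\le\prod_{j=1}^{k+1}\min\{1,x/\sigma_j\}
=\Big(\frac xb\Big)^{k+1}\prod_{j=1}^k\min\{1,b/\sigma_j\}.
$$
The equality is checked separately in the cases $b=x$ and $b=\sigma_{k+1}$. Now (iii) follows from \eqref{volume}.
\end{proof}

The exponent of $b$ in (iii) is negative. Consequently,
\begin{equation}\label{wide}
\beta(I)\ge cr^H\quad\Longrightarrow\quad
\P[\osc_IX\le r^h]\le Cr^{(k+1)(h-H)},
\end{equation}
where $C$ depends on $c$ and $H$. For a quasi-helix this applies to every interval. The reason is the known fact that $([0,1],|t-s|^H)$ has no bi-Lipschitz embedding into $\R^k$ (cf.\ \cite{Assouad}). We include the argument.

\begin{lmm}\label{lmm:wide}
If $X$ is a quasi-helix of index $H$, then $\inf_I\beta(I)/|I|^H>0$.
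\end{lmm}

\begin{proof}
Suppose that $\beta(I_n)/r_n^H\to0$ for some intervals $I_n=[s_n,s_n+r_n]$. Project the curve $u\mapsto r_n^{-H}(X_{s_n+r_nu}-X_{s_n})$ onto the space $L_k$ of $I_n$, and identify that space with a subspace of $\R^k$. By the Arzel\`a--Ascoli theorem a subsequence of the projections converges to a curve $\gamma:[0,1]\to\R^k$, and
$$
|t-s|^H\le|\gamma(t)-\gamma(s)|\le C_0|t-s|^H
$$
for some $C_0$. The lower bound shows that the arc $\gamma([0,1])$ has positive Hausdorff measure of dimension $1/H\ge k$. Therefore $1/H=k\ge2$, and the arc has positive Lebesgue measure.

Let $\gamma(t)$, $0<t<1$, be a density point of the arc, and fix a positive $\epsilon<1/(1+2C_0)$. The shell
$$
S=\{y\in\R^k:\ r^H\le|y-\gamma(t)|\le C_0r^H\}
$$
is connected. For small $r$ it contains $\gamma(t-r)$ and $\gamma(t+r)$, and it is covered by the closed $\epsilon r^H$-neighborhoods of $\gamma([0,t])$ and $\gamma([t,1])$. So there are $y\in S$ and $s\le t\le s'$ such that both $\gamma(s)$ and $\gamma(s')$ are within $\epsilon r^H$ of $y$. Then $|t-s|^H\le|s'-s|^H\le2\epsilon r^H$, and
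$$
|y-\gamma(t)|\le(1+2C_0)\epsilon r^H<r^H.
$$
This contradicts $y\in S$.
\end{proof}

Given $h>H$, call an interval $I$ \emph{quiet} if $\osc_IX\le|I|^h$. If $\alpha_X(t)>h$, then all sufficiently short intervals containing $t$ are quiet.

\begin{proof}[Proof of Theorem \ref{thm:helix}(i)]
The bound $\alpha_X\ge H$ follows from \cite[Theorem 1]{ASVY}. Fix $h>H$ and put $D=1-(k+1)(h-H)$. By Lemma \ref{lmm:wide} and \eqref{wide}, the expected number of quiet dyadic intervals of length $2^{-n}$ is at most $C2^{nD}$. By Markov's inequality and the Borel--Cantelli lemma, their number is almost surely at most $n^22^{nD}$ for all large $n$. Hence $\{t:\alpha_X(t)>h\}$ is empty if $D<0$ and has dimension at most $D$ otherwise. Applying this to all rational $h>H$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Fix $h>\Psi(H)$. This means that
$$
\kappa:=\min\big\{(k+1)(h-H)-1,\ h(2/H-k)-2\big\}>0.
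$$
Choose an integer $q$ with $q^{\kappa/2}\ge2\cdot5^k$. We use the closed $q$-adic intervals, and write $r=q^{-n}$ for their length in generation $n$. Call such an interval \emph{flat} if
$$
\beta(I)\le\tfrac18(r/q)^H.
$$
Flatness is a deterministic property. By \eqref{wide}, the expected number of intervals of generation $n$ that are quiet but not flat is at most $Cr^\kappa$. So, almost surely, all but finitely many quiet intervals are flat.

To count flat intervals we give $I$ the weight $M(I)=N(I,r^H/4)$. Let $I$ be flat and let $\delta'=(r/q)^H/4$. The images of two non-adjacent children of $I$ are at distance at least $4\delta'$. Thus a $\delta'$-ball meets $X(J)$ for at most two children $J$, and Lemma \ref{lmm:width}(ii) gives
$$
\sum_{J\text{ child of }I}M(J)\le2N(I,\delta')\le2\cdot5^kq^{kH}M(I)\le q^{kH+\kappa/2}M(I).
$$
Fix a $q$-adic interval $I_0$. Let $\mathcal F_n(I_0)$ consist of the intervals $I\subset I_0$ of generation $n$ such that all $q$-adic $J$ with $I\subset J\subset I_0$ are flat. Iterating the last estimate, we get
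\begin{equation}\label{count}
\sum_{I\in\mathcal F_n(I_0)}M(I)\le M(I_0)\,r^{-kH-\kappa/2}.
\end{equation}

Next we compare the weight of a flat interval with its probability of being quiet. Let $n$ be so large that $r^h\le r^H/8$, and put $b=\max\{r^h,\beta(I)\}$. Then $2b\le r^H/4$, and parts (i) and (ii) of Lemma \ref{lmm:width} give
$$
r(4b)^{-1/H}\le N(I,2b)\le C(r^H/b)^kM(I).
$$
That is, $M(I)\ge c\,r^{1-kH}b^{k-1/H}$. By part (iii) of the same lemma,
$$
\P[I\mbox{ is quiet}]\le C\,M(I)\,r^{kH}\cdot r^{(k+1)h-2}\,b^{2/H-2k-1}.
$$
The expression $r^{(k+1)h-2}b^{2/H-2k-1}$ is monotone in $b\in[r^h,r^H]$. Its values at the two endpoints are
$$
r^{h(2/H-k)-2}\qquad\mbox{and}\qquad r^{(k+1)(h-H)-kH}.
$$
Since $kH\le1$, both are at most $r^\kappa$. Together with \eqref{count} this yields
$$
\sum_{I\in\mathcal F_n(I_0)}\P[I\mbox{ is quiet}]\le C\,M(I_0)\,r^{\kappa/2}.
$$
The right-hand side is summable in $n$. Hence, almost surely, for every $I_0$ only finitely many members of $\bigcup_n\mathcal F_n(I_0)$ are quiet.

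Suppose now that $\alpha_X(t)>h$, and take nested $q$-adic intervals $J_n\ni t$, one from each generation. They are eventually quiet. Outside a null set they are therefore flat from some generation $n_0$ on. Then $J_n\in\mathcal F_n(J_{n_0})$ for all $n\ge n_0$, which is again impossible outside a null set. Neither null set depends on $t$. Letting $h$ decrease to $\Psi(H)$ along a sequence completes the proof.
\end{proof}

\subsection*{The Examples}

We use the generalized von Koch curves of Assouad \cite[Proposition 4.4]{Assouad}.

\begin{lmm}[Assouad]\label{lmm:assouad}
Let $0<p<1$ and let $n>1/p$ be an integer. There is a curve $\gamma:[0,1]\to\R^n$ such that
$$
c|t-s|^p\le|\gamma(t)-\gamma(s)|\le C|t-s|^p,\qquad s,t\in[0,1].
$$
\end{lmm}

The next lemma is a variant of Peano's construction \cite{Peano}. The Hausdorff measure of dimension zero is the counting measure.

\begin{lmm}\label{lmm:peano}
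Let $n\ge1$ and $0<a\le1/n$. There is an $a$-H\"older map $P:[0,1]\to[-1,1]^n$ such that $P^{-1}(z)$ has positive Hausdorff measure of dimension $1-na$ for every $z\in[-1,1]^n$.
\end{lmm}

\begin{proof}
Let $a_1,\ldots,a_m>0$ have sum one. We construct a surjection $\Pi:[0,1]\to[-1,1]^m$ whose $i$th coordinate is $a_i$-H\"older. Choose a sequence $i_1,i_2,\ldots$ in which $i$ occurs $a_ij+O(1)$ times among the first $j$ terms. For example, order the pairs $(i,l)$, $l\ge1$, by the size of $l/a_i$ and record the first entries.

Start with the linear parametrization of a diagonal of the cube. Before step $j$, the curve runs along a diagonal of a box on each triadic interval of length $3^{1-j}$. Cut this box into three equal boxes by hyperplanes orthogonal to the axis $i_j$. Replace the diagonal by diagonals of the three boxes, one for each third of the interval: coordinate $i_j$ is unchanged, and every other coordinate goes forth, back and forth. The endpoints are preserved.

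The boxes of step $j$ cover the cube, and their $i$th sides are comparable to $3^{-ja_i}$. So the curves converge uniformly, and the limit $\Pi$ maps each triadic interval into its box. It follows that $\Pi$ is onto and that $\Pi_i$ is $a_i$-H\"older.

If $na=1$, take $m=n$, all $a_i=a$, and $P=\Pi$. Otherwise take $m=n+1$, the exponents $a,\ldots,a,1-na$, and $P=(\Pi_1,\ldots,\Pi_n)$. The $(1-na)$-H\"older function $\Pi_{n+1}$ then maps $P^{-1}(z)$ onto $[-1,1]$, which gives the claim.
\end{proof}

The exceptional times are produced by the following lemma.

\begin{lmm}\label{lmm:cancel}
Let $w,P:[0,1]\to\R^n$ be H\"older continuous of orders $\eta,a\in(0,1)$, respectively. There are jointly Gaussian continuous centered processes $Y^0,\ldots,Y^n$ with
$$
|w(t)-w(s)|\le d_{Y^j}(t,s)\le C|t-s|^\eta,
$$
such that almost surely there exist $j$ and $z\in[-1,1]^n\setminus\{P(0),P(1)\}$ for which
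$$
\alpha_{Y^j}(t)\ge\eta+a\quad\mbox{for all } t\in P^{-1}(z).
$$
\end{lmm}

\begin{proof}
We first find a function $A$ such that, for all $s\ne t$,
\begin{equation}\label{integral}
\big|A(t)-A(s)-\langle P(s),w(t)-w(s)\rangle\big|\le C|t-s|^{\eta+a}\log\frac e{|t-s|}.
\end{equation}
It suffices to consider $s<t$, since replacing $P(s)$ by $P(t)$ changes the left-hand side by $O(|t-s|^{\eta+a})$. If $\eta+a>1$, the Young integral $A(t)=\int_0^t\langle P,\d w\rangle$ satisfies \eqref{integral}, even without the logarithm \cite{Young}.

If $\eta+a\le1$ we use the dyadic construction of Lyons and Victoir \cite{LV}. For a dyadic interval $I=[s_I,t_I]$ with halves $I'$ and $I''$, put
$$
\Xi(I)=\langle P(s_I),w(t_I)-w(s_I)\rangle,\qquad
\Delta(I)=\Xi(I)-\Xi(I')-\Xi(I'').
$$
Then $|\Delta(I)|\le C|I|^{\eta+a}$. Define $R([0,1])=0$ and
$$
R(I')=R(I'')=\tfrac12\big(R(I)+\Delta(I)\big).
$$
By induction, $|R(I)|\le Cl2^{-l(\eta+a)}$ when $|I|=2^{-l}$. Since $\Xi+R$ is additive, there is a function $A$ on the dyadic rationals with $A(t_I)-A(s_I)=\Xi(I)+R(I)$. For dyadic rationals $s<t$, split $[s,t]$ into dyadic intervals, at most two of each length. The left-hand side of \eqref{integral} equals
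$$
\Big|\sum_I\big(R(I)+\langle P(s_I)-P(s),w(t_I)-w(s_I)\rangle\big)\Big|
\le\sum_I|R(I)|+C|t-s|^a\sum_I|I|^\eta.
$$
This proves \eqref{integral} for dyadic rationals, and $A$ extends by continuity.

By \eqref{integral}, $A$ is $\eta$-H\"older. Let $\xi_0,\ldots,\xi_n$ be independent standard Gaussian variables, and set
$$
Y^0_t=\sum_{i=1}^n\xi_iw_i(t)-\xi_0A(t).
$$
Then $d_{Y^0}^2(t,s)=|w(t)-w(s)|^2+|A(t)-A(s)|^2$, which gives the bounds on the distance. Let $z=(\xi_1,\ldots,\xi_n)/\xi_0$. Almost surely $z\notin\{P(0),P(1)\}$. If $P(t)=z$, then
$$
Y^0_s-Y^0_t=-\xi_0\big(A(s)-A(t)-\langle P(t),w(s)-w(t)\rangle\big),
$$
so $\alpha_{Y^0}(t)\ge\eta+a$. Finally, let $Y^j$ and its point $z$ be defined in the same way with $\xi_0$ and $\xi_j$ interchanged. For the index $j$ that maximizes $|\xi_j|$, this point lies in $[-1,1]^n$.
\end{proof}

As the index $j$ is random, we place the $n+1$ processes side by side.

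\begin{lmm}\label{lmm:glue}
Let $0<L\le H$, and let $X^0,\ldots,X^n$ be jointly Gaussian continuous centered processes with $c|t-s|^H\le d_{X^j}(t,s)\le C|t-s|^L$. There is a process $X$ satisfying the same bounds, with other constants, such that for each $j$ the increments of $X$ on some subinterval are those of $X^j$ after an affine change of time.
\end{lmm}

\begin{proof}
We construct $X$ on $[0,2n+1]$ and then rescale time. Let $X_0=0$. On $[2j,2j+1]$ use the increments of $X^j$. On each remaining unit interval use those of a fractional Brownian motion of index $H$, independent of everything else. The upper bound follows from the triangle inequality.

If $[s,t]$ contains one of the remaining unit intervals, then $d_X(t,s)\ge1$. Otherwise the integers cut $[s,t]$ into at most three pieces, whose increments are independent. One piece has length at least $(t-s)/3$, and the lower bound follows.
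\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:helix}(ii)]
Let $n=k+1$ and $a=h-H\le1/n$. Since $n>1/H$, Lemma \ref{lmm:assouad} gives a curve $w$ in $\R^n$ with exponent $H$. Take $P$ from Lemma \ref{lmm:peano}. The processes $Y^j$ of Lemma \ref{lmm:cancel} are quasi-helices of index $H$, and Lemma \ref{lmm:glue} joins them into a quasi-helix $X$.

The level set $P^{-1}(z)$ in Lemma \ref{lmm:cancel} avoids $0$ and $1$, so joining the processes does not change the exponents on it. Thus, almost surely, $\{t\in(0,1):\alpha_X(t)\ge h\}$ has positive Hausdorff measure of dimension $1-na$. By part (i), the set $\{\alpha_X>h\}=\bigcup_l\{\alpha_X\ge h+1/l\}$ is null for this measure, and $\dim\{\alpha_X=h\}\le1-na$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Note that $h/2<H$. If $h\le H+1/(k+1)$, the process of Theorem \ref{thm:helix}(ii) will do. We may therefore assume that $H<h<2H/(2-kH)$. We use a curve in $\R^k$ that moves fast near a Cantor set, and restore \eqref{lower} away from that set by adding a small noise.

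\emph{Parameters.} We have $kh/2<1$, and the inequality
\begin{equation}\label{parameters}
p\Big(1-(1-\theta)\frac Hh\Big)<H
\end{equation}
holds for $p=1/k$ and $\theta=kh/2$, where it is equivalent to $h<2H/(2-kH)$. By continuity we can choose $\theta$ and $p$ satisfying \eqref{parameters} with
$$
kh/2<\theta<\min\{1,kh\},
$$
and with $1/k<p<1$ if $k\ge2$ and $p=1$ if $k=1$. Put $D=kh-\theta$, so that $0<D<\theta$. Let $\gamma:[0,1]\to\R^k$ be the curve of Lemma \ref{lmm:assouad} with exponent $p$, or $\gamma(t)=t$ if $k=1$.

\emph{The curve.} Let $E\subset[0,1]$ be the symmetric Cantor set with two pieces of ratio $2^{-1/D}$, and let $\rho(t)=\dist(t,E)$. If $J$ is an interval of length $r$ and $0<\delta\le r$, then $\{u\in J:\rho(u)\le\delta\}$ has Lebesgue measure at most $C\delta(r/\delta)^D$. Taking $\delta=2^{-l}r$, we obtain
$$
\int_J\rho(u)^{\theta-1}\,\d u\le r^\theta+Cr^\theta\sum_{l\ge0}2^{-l(\theta-D)}\le Cr^\theta.
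$$
Let $\tau(t)$ be the multiple of $\int_0^t\rho(u)^{\theta-1}\,\d u$ with $\tau(1)=1$. With $r=|t-s|$ we have $\rho\le\rho(s)+r$ between $s$ and $t$. Hence
\begin{equation}\label{time}
c\,r\big(\rho(s)+r\big)^{\theta-1}\le|\tau(t)-\tau(s)|\le Cr^\theta.
\end{equation}
In particular, $w=\gamma\circ\tau$ is H\"older continuous of order $\eta=p\theta>h/2$.

The Cantor function of $E$ is $D$-H\"older and maps $E$ onto $[0,1]$. Compose it with the map of Lemma \ref{lmm:peano} for $n=k$ and exponent $1/k$. This gives a map $P$ of H\"older order $a=D/k$ with $P(E)=[-1,1]^k$. Observe that
$$
\eta+a\ge(\theta+D)/k=h.
$$
Let $Y^0,\ldots,Y^k$ be given by Lemma \ref{lmm:cancel}. Almost surely,
\begin{equation}\label{point}
\alpha_{Y^j}(t)\ge h\quad\mbox{for some } j \mbox{ and some } t\in E\cap(0,1).
\end{equation}

\emph{The noise.} Let $\chi(x)=\min\{1,(2x-1)_+\}$ and $\chi_l(t)=\chi(2^{lH/h}\rho(t))$. Take independent standard Gaussian variables $\zeta_l,\zeta_l'$, independent also of the $Y^j$, and put
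$$
Z_t=\sum_{l\ge0}2^{-lH}\chi_l(t)\big(\zeta_l\cos(2^lt)+\zeta_l'\sin(2^lt)\big).
$$
Almost surely $|\zeta_l|+|\zeta_l'|=O(1+l)$, so the series converges uniformly. Only the terms with $2^{-lH}<(2\rho(s))^h$ contribute to $Z_s$. Thus $Z$ vanishes on $E$, and $|Z_s|=O(\rho(s)^{h-\epsilon})$ for every $\epsilon\in(0,h)$. Therefore $\alpha_Z\ge h$ on $E$, and \eqref{point} remains true for the processes $X^j=Y^j+Z$.

\emph{The distance.} We have $d_{X^j}^2=d_{Y^j}^2+d_Z^2$, where
$$
d_Z^2(t,s)=\sum_{l\ge0}2^{-2lH}\big|\chi_l(t)e^{i2^lt}-\chi_l(s)e^{i2^ls}\big|^2.
$$
Let $r=|t-s|>0$. The function $\chi_l$ has Lipschitz constant at most $2^{l+1}$, so the $l$th term is at most $C2^{-2lH}\min\{1,2^lr\}^2$. This gives $d_Z(t,s)\le Cr^H$, and hence $d_{X^j}(t,s)\le Cr^{h/2}$.

For the lower bound, suppose first that $\rho(s)\le r^{H/h}$. Since also $r\le r^{H/h}$, it follows from \eqref{time} and \eqref{parameters} that
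$$
d_{Y^j}(t,s)\ge|w(t)-w(s)|\ge c\,r^{p(1-(1-\theta)H/h)}\ge cr^H.
$$
Suppose next that $\rho(s)>r^{H/h}$, and choose $l\ge0$ with $1\le2^lr<2$. Then $\chi_l(s)=1$. As $|xe^{i\varphi}-1|\ge|\sin\varphi|$ for real $x$, we get
$$
d_Z(t,s)\ge2^{-lH}\sin(2^lr)\ge cr^H.
$$
So each $X^j$ satisfies \eqref{lower}. Lemma \ref{lmm:glue} with $L=h/2$ now provides the required process.
\end{proof}

\section{Applications and Examples}

\subsection*{Differentiability}

The Brownian index is the largest one for which \eqref{helix} forces nowhere differentiability.

\begin{cor}\label{cor:diff}
If $H\le1/2$, every quasi-helix of index $H$ is almost surely nowhere differentiable. If $1/2<H<1$, there is a quasi-helix of index $H$ that almost surely has derivative zero at some point of $(0,1)$.
\end{cor}

\begin{proof}
For $H\le1/2$ we have $k\ge2$, so Theorem \ref{thm:helix}(i) gives $\alpha_X\le5/6$ everywhere. For $H>1/2$ use Theorem \ref{thm:helix}(ii) with $h=H+1/2>1$.
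\end{proof}

\subsection*{Local Times}

Theorem \ref{thm:helix}(ii) shows that local nondeterminism cannot be dropped from the uniform lower estimate in \cite[Theorem 3.1]{HTV}, whatever the value of $H$. For $H>1/2$ the local time can also be unbounded.

\begin{cor}
For every $H\in(1/2,1)$ there is a quasi-helix of index $H$ whose occupation measure almost surely has no bounded density.
\end{cor}

\begin{proof}
Take the process of Corollary \ref{cor:diff} and a time $t$ with $X'(t)=0$. During $[t,t+r]$ the path stays in an interval of length $o(r)$, and this interval has occupation measure at least $r$.
\end{proof}

\subsection*{The $\epsilon$-Gap}

The criterion of \cite{ASVY} shows that a small loss in the exponent of $d_X$ causes only a small loss in uniform regularity. For pointwise regularity an arbitrarily small loss can change the answer by a fixed amount.

\begin{cor}
Let $H=1/k$ with an integer $k\ge2$. Every quasi-helix of index $H$ almost surely satisfies
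$$
\sup_t\alpha_X(t)\le2H-\frac1{k(k+1)}.
$$
However, for each $\epsilon\in(0,H/2)$ there is a process $X$, depending on $\epsilon$, with
$$
c|t-s|^H\le d_X(t,s)\le C|t-s|^{H-\epsilon}
$$
and $\sup_t\alpha_X(t)\ge2H-2\epsilon$ almost surely.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:helix}(i), and Theorem \ref{thm:lower}(ii) with $h=2H-2\epsilon$.
\end{proof}

For $H=1/2$ the two values are $5/6$ and $1-2\epsilon$.

\subsection*{Volterra Processes}

One of the classes treated in \cite{ASVY} consists of the processes $X_t=\int_0^tK(t,u)\,\d W_u$, where $W$ is a Brownian motion. Our bounds cannot be improved within this class.

\begin{cor}
The processes in Theorems \ref{thm:lower}(ii) and \ref{thm:helix}(ii) can be chosen to be Volterra processes.
\end{cor}

\begin{proof}
Let $Y$ be one of these processes. Its Gaussian space is separable, so we can realize it as $Y_t=\int_0^1K_0(t,u)\,\d W_u$. Fractional Brownian motion is a Volterra process \cite{DU}. Let $B$ and $B'$ be fractional Brownian motions of index $H$ driven in this way by the increments of $W$ on $[0,1]$ and on $[1,2]$, respectively.

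Let $X$ start from zero and have the increments of $B$, $B'$ and $Y$ on $[0,1]$, $[1,2]$ and $[2,3]$. Then $X$ is a Volterra process. Since $B'$ is independent of $(B,Y)$, this is the construction of Lemma \ref{lmm:glue} with $X^0=B$ and $X^1=Y$. After rescaling time, $X$ therefore satisfies the required bounds on $d_X$, and it inherits the exceptional times of $Y$. In the case of Theorem \ref{thm:helix}, part (i) shows that their dimension does not increase.
\end{proof}

\end{document}
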